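\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\newcommand{\lo}{\operatorname{lo}}
\newcommand{\hi}{\operatorname{hi}}

\begin{document}

\title{A Short Proof for the Feasibility of Motion Planning\\
on Acyclic and Strongly Connected Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
In motion planning on a directed graph, one robot has to reach a given
vertex among movable obstacles, and each move takes one object along an
arc to an empty vertex. Wu and Grumbach proved that feasibility can be
decided in time $O(nm)$ on strongly connected directed graphs with $n$
vertices and $m$ arcs. Their proof uses ear decompositions and a tree of
strongly biconnected components. We give a short, self-contained proof,
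with running time $O(n+m)$, that uses neither. It looks at one shortest
path of the underlying graph and at the connected components that remain
when this path is deleted. One manoeuvre, repeated along the path, brings
the robot to its destination. Where the manoeuvre is unavailable, a count
of the empty vertices shows that no solution exists. We also include a
proof of their $O(nm)$ bound for acyclic directed graphs.
\end{abstract}

\section{Introduction}

Getting a robot through a space crowded with movable objects is a basic
task in robotics. Papadimitriou, Raghavan, Sudan and Tamaki \cite{PRST94}
formulated it on graphs. A robot and some obstacles stand on distinct
vertices, a move takes one of them to an adjacent empty vertex, and the
robot has to travel from $s$ to $t$. They showed that the existence of a
solution can be decided in polynomial time, whereas minimizing the number
of moves is NP-hard.

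One-way tracks and one-way communication links lead to the same question
on directed graphs (digraphs). Wu and Grumbach \cite{WG09} decided
feasibility in time $O(nm)$ on acyclic digraphs and, as their main result,
on strongly connected digraphs. For the latter they characterize strongly
biconnected digraphs by ear decompositions, and prove by induction on the
ears that one empty vertex suffices in such a digraph. They then decompose
a strongly connected digraph into a tree of strongly biconnected
components, and guide the robot through this tree by a case analysis.

Later work offers a shortcut. A move in a strongly connected digraph can
be undone, as was already noted in \cite{WG09}. Ardizzoni et al.\
\cite{ASCL22} and Nebel \cite{Nebel23} observed that the directions of the
arcs can therefore be ignored. This leaves the undirected problem, whose
treatments known to us again rest on a decomposition. When the whole final
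arrangement is prescribed \cite{KMS84}, the linear-time tests of Goraly
and Hassin \cite{GH10} and Yu \cite{Yu13} reduce the graph to a tree and
apply the algorithm of Auletta et al.\ \cite{AMPP99}. For one robot and
one destination, the closest recent work is that of Di Nezza et al.\
\cite{DPFB26}, in a model that also allows a fully occupied cycle to
rotate. They gather the empty vertices around the destination and argue by
induction along the tree of $2$-edge-connected components, with separate
cases for branching vertices and nontrivial components. Agarwal
\cite{Agarwal} treats a lifelong version of that model.

In this paper, we prove that feasibility for one robot on a strongly
connected digraph can be decided in time $O(n+m)$
(Theorems~\ref{thm:criterion} and~\ref{thm:strong-time}), without any
such decomposition and without calling on an undirected feasibility
result. We line up the robot and the empty vertices on a shortest path,
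and shift this line towards $t$ one vertex at a time. The shift is the
same whether it uses a cycle or a dead-end branch, and this is what
removes the case analysis. The theorem of \cite{WG09} that one empty
vertex suffices on strongly biconnected digraphs becomes a consequence
(Corollary~\ref{cor:biconnected}). Their two structural theorems are not
needed, and we do not reprove them.

Several ingredients are known, although we prove all of them.
Lemma~\ref{lem:exchange} is folklore in pebble motion, and
Lemma~\ref{lem:undo} is the reversibility just mentioned. The idea of
first bringing the empty vertices in front of the robot appears in
\cite{WG09,DPFB26}, as does the count of empty vertices along a corridor.
Our contribution is the criterion of Theorem~\ref{thm:criterion}, stated
on a single path, and the uniform shift that proves it. We do not claim
the linear running time as new: as we recall it, the journal version
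\cite{WG10} already states it. For completeness we also prove the $O(nm)$
bound for acyclic digraphs (Theorems~\ref{thm:acyclic}
and~\ref{thm:acyclic-time}), where we follow the idea of \cite{WG09}.

Section~\ref{sec:example} shows the shift on a small example, and
Section~\ref{sec:prelim} fixes the notation. Acyclic digraphs are treated
in Section~\ref{sec:acyclic}. Sections~\ref{sec:moves}
and~\ref{sec:strong}, which do not depend on it, prove the main result.

\section{A motivating example}\label{sec:example}

Take a path $v_0v_1v_2v_3v_4$ and one more vertex $w$ adjacent to $v_2$,
with every edge usable in both directions. The robot is on $s=v_0$, and
there are obstacles on $w$ and on $t=v_4$.
\[
\begin{array}{ccccccccc}
 & & & & w & & & & \\
 & & & & | & & & & \\
v_0 & \mbox{---} & v_1 & \mbox{---} & v_2 & \mbox{---} & v_3 & \mbox{---} & v_4
\end{array}
\]
The robot advances to $v_3$, and the obstacle on $w$ goes behind it to
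$v_0$. The robot returns to $v_1$, and the obstacle on $v_4$ goes to $w$.
The way to $t$ is now open.

We used only two facts about $w$: it is connected to $v_0$ when the robot
blocks $v_3$, and to $v_4$ when the robot blocks $v_1$. If $w$ is attached
to $v_1$ or to $v_3$ instead, one of these facts fails, and
Theorem~\ref{thm:criterion} will show that there is no solution.

\section{Preliminaries}\label{sec:prelim}

Let $D=(V,E)$ be a digraph without loops, with $n$ vertices and $m$ arcs,
given by adjacency lists. Its \emph{underlying graph} $G$ has an edge
$\{u,v\}$ whenever $(u,v)\in E$. As in \cite{WG09}, we assume that $G$ is
connected, so $m\ge n-1$.

In a \emph{configuration}, one vertex carries the robot and every other
vertex carries either an obstacle or a \emph{hole}, meaning that it is
empty. The robot and the obstacles are the \emph{objects}, and obstacles
are indistinguishable. A \emph{move} takes an object along an arc to an
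empty vertex. An \emph{instance} consists of $D$, two distinct vertices
$s$ and $t$, and an initial configuration with the robot on $s$. It is
\emph{feasible} if some sequence of moves brings the robot to $t$. The
number of holes, which never changes, is denoted by $k$.

\begin{lem}\label{lem:exchange}
Suppose that $x$ carries an obstacle, $y$ carries a hole, and some
directed path from $x$ to $y$ avoids the robot. Then a sequence of moves
exchanges the contents of $x$ and $y$ and leaves the rest of the
configuration as it was.
\end{lem}

\begin{proof}
Let $x=z_1,\dots,z_p$ be the vertices of the path that carry obstacles, in
order, and put $z_{p+1}=y$. For $i=p,p-1,\dots,1$, slide the obstacle on
$z_i$ along the path to $z_{i+1}$.
\end{proof}

\section{Motion planning on acyclic digraphs}\label{sec:acyclic}

Let $D$ be acyclic. Write $R(v)$ for the set of vertices reachable from
$v$, including $v$, and $h(v)$ for the initial number of holes in $R(v)$.

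\begin{center}
\fbox{\parbox{0.92\textwidth}{
\textbf{Algorithm 1} (acyclic digraphs)
\begin{enumerate}
\item Compute $h(v)$ for every vertex $v$, and put $U_1=\{t\}$.
\item For $j=1,\dots,n-1$, put
$U_{j+1}=\{u : (u,v)\in E \text{ for some } v\in U_j \text{ with } h(v)\ge j\}$.
\item Return true iff $s$ belongs to some $U_j$.
\end{enumerate}}}
\end{center}

\begin{thm}\label{thm:acyclic}
On an acyclic digraph, Algorithm~1 returns true iff the instance is
feasible.
\end{thm}

\begin{proof}
Every directed walk in $D$ is a path. So the algorithm returns true iff
there is a directed path $s=u_{r+1},u_r,\dots,u_1=t$ with $h(u_j)\ge j$
for $1\le j\le r$. Along any directed path numbered in this way,
$R(u_j)\subseteq R(u_{j+1})$ and $u_{j+1}\notin R(u_j)$.

\smallskip\noindent``If'' part:
Consider the path followed by the robot. Let $g_j$ be the number of holes
in $R(u_j)$ just before the robot enters $u_j$. No arc leaves $R(u_j)$, so
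the number of holes in it never increases, and the entry of the robot
lowers that number by one. Hence $g_j\ge g_{j-1}+1$ for $j\ge2$. Since
$g_1\ge1$, we get $h(u_j)\ge g_j\ge j$.

\smallskip\noindent``Only if'' part:
We empty $u_1,\dots,u_r$ in this order, keeping the robot on $s$. Suppose
that $u_1,\dots,u_{j-1}$ are empty and that all moves so far took place
inside $R(u_j)$. This set still contains $h(u_j)\ge j$ holes, so one of
them is on a vertex $y\notin\{u_1,\dots,u_{j-1}\}$. If $u_j$ carries an
obstacle, exchange it with the hole on $y$. Lemma~\ref{lem:exchange} does
this inside $R(u_j)$, which does not contain $s$. Once $u_r$ is empty, the
robot walks to $t$.
\end{proof}

\begin{thm}\label{thm:acyclic-time}
Feasibility on acyclic digraphs can be decided in time $O(nm)$.
\end{thm}

\begin{proof}
Each of the $n$ numbers $h(v)$ takes one graph search, and each of the
sets $U_j$ takes one scan of the arcs.
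\end{proof}

\section{Moves on strongly connected digraphs}\label{sec:moves}

From now on, $D$ is strongly connected.

\begin{lem}[\cite{WG09,ASCL22,Nebel23}]\label{lem:undo}
In a strongly connected digraph, every move can be undone by a sequence of
moves.
\end{lem}

\begin{proof}
Suppose that an object is about to move along $(u,v)$. This arc lies on a
directed cycle, say with $\ell$ vertices. Mark the hole on $v$, and
repeatedly exchange the marked hole with the content of the preceding
vertex of the cycle. Each such step is either a move or an exchange of two
holes, which changes nothing. The first step is the given move. After
$\ell$ steps the marked hole is back on $v$, and the contents of the other
$\ell-1$ vertices have been shifted cyclically by one place. After
$\ell(\ell-1)$ steps the original configuration is therefore restored.
\end{proof}

Thus moves never affect feasibility. Moreover, a move against an arc is
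the inverse of a move along it, so it can be simulated. We may therefore
let objects move in both directions along the edges of $G$, and apply
Lemma~\ref{lem:exchange} to paths of $G$. In particular:
\begin{quote}
(R) Within a connected subgraph of $G$ that does not contain the robot,
the holes can be rearranged at will, with no change outside.
\end{quote}
Indeed, it suffices to exchange, one pair at a time, a hole on an unwanted
vertex with an obstacle on a wanted one.

We next let the robot retreat from $t$ until all holes are in front of it.
Let $T$ be a breadth-first search tree of $G$ rooted at $t$, and let $T_v$
be the subtree formed by $v$ and its descendants.

\begin{defn}\label{def:path}
If $T_s$ initially contains no hole, put $s'=s$. Otherwise choose a child
$c$ of $s$ such that $T_c$ contains $p\ge1$ holes. Follow any downward
path $c=c_1,c_2,\dots,c_q$ in $T$, stopping as soon as $q=p$ or $c_q$ is a
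leaf, and put $s'=c_q$. In both cases, let $P=v_0v_1\cdots v_r$ be the
path in $T$ from $v_0=s'$ to $v_r=t$.
\end{defn}

Since $P$ is a shortest path in $G$, it has no chords: no edge joins two
nonconsecutive vertices of $P$.

\begin{lem}\label{lem:retreat}
From the initial configuration one can reach a configuration with the
robot on $v_0$ and holes on $v_1,\dots,v_{\min(k,r)}$.
\end{lem}

\begin{proof}
We first arrange that the robot is on $s'$ and $T_{s'}$ contains no hole.
If $s'=s$, this is already so. Otherwise use (R) in $T_c$ to empty
$c_1,\dots,c_q$, and walk the robot down to $c_q$. There is no hole below
it, because either $c_q$ is a leaf or all $p$ holes of $T_c$ were placed
on $c_1,\dots,c_q$.

Now all $k$ holes lie in the tree $T-V(T_{s'})$, which contains
$v_1,\dots,v_r$ but not the robot. Apply (R) to this tree.
\end{proof}

\section{Motion planning on strongly connected digraphs}\label{sec:strong}

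\begin{defn}
A \emph{piece} is a connected component of $G-V(P)$. For a piece $C$, let
$\lo(C)$ and $\hi(C)$ be the least and the greatest index $i$ such that
$v_i$ has a neighbour in $C$.
\end{defn}

These indices exist because $G$ is connected, and they may be equal. In
the example of Section~\ref{sec:example}, the only piece is $\{w\}$, and
both indices are $2$.

\begin{center}
\fbox{\parbox{0.92\textwidth}{
\textbf{Algorithm 2} (strongly connected digraphs)
\begin{enumerate}
\item If $k=0$, return false.
\item Compute the path $P=v_0\cdots v_r$ of Definition~\ref{def:path}, the
pieces, and their indices $\lo$ and $\hi$.
\item Return true iff the following condition holds.

\smallskip
$(*)$ For all integers $1\le a\le b\le r-1$ with $b-a+1=k$, some piece $C$
has $\lo(C)<b$ and $\hi(C)>a$.
\end{enumerate}}}
\end{center}

Nothing can move when $k=0$, so the next theorem shows that the algorithm
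is correct.

\begin{thm}\label{thm:criterion}
An instance on a strongly connected digraph with $k\ge1$ holes is feasible
iff $(*)$ holds.
\end{thm}

\begin{proof}
Since moves do not affect feasibility, we start from the configuration of
Lemma~\ref{lem:retreat}. If $r\le k$, then $(*)$ is vacuous and the robot
walks to $t$. So assume that $r>k$.

\smallskip\noindent``If'' part:
Call a vertex \emph{free} if it carries no obstacle. There are exactly
$k+1$ free vertices, at first $v_0,\dots,v_k$. Suppose that at some stage
they are $v_{a-1},\dots,v_b$, where $b=a+k-1<r$. Take the piece $C$ given
by $(*)$ and any vertex $w$ of $C$. Both $w$ and $v_{b+1}$ carry
obstacles. We apply Lemma~\ref{lem:exchange} twice.
\begin{enumerate}
\item Walk the robot to $v_b$. Take a path from $w$ through $C$ to
$v_{\lo(C)}$, and then along $P$ to $v_{a-1}$. It avoids the robot, since
$\lo(C)$ and $a-1$ are both less than $b$. Exchange the obstacle on $w$
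with the hole on $v_{a-1}$.
\item Walk the robot back to $v_a$. Take a path from $v_{b+1}$ along $P$
to $v_{\hi(C)}$, and then through $C$ to $w$. It avoids the robot, since
$b+1$ and $\hi(C)$ are both greater than $a$. Exchange the obstacle on
$v_{b+1}$ with the hole on $w$.
\end{enumerate}
The free vertices are now $v_a,\dots,v_{b+1}$. After $r-k$ such shifts
they are $v_{r-k},\dots,v_r$, and the robot walks to $v_r=t$.

\smallskip\noindent``Only if'' part:
Suppose that $(*)$ fails for $a$ and $b$, so that every piece $C$ has
$\hi(C)\le a$ or $\lo(C)\ge b$. Partition $V$ into layers
$L_0,\dots,L_{k+1}$ as follows:
\begin{itemize}
\item $L_0$ consists of $v_0,\dots,v_{a-1}$ and the pieces with
$\hi(C)\le a$;
\item $L_1,\dots,L_k$ are the singletons $\{v_a\},\dots,\{v_b\}$;
\item $L_{k+1}$ consists of $v_{b+1},\dots,v_r$ and the remaining pieces,
all of which have $\lo(C)\ge b$.
\end{itemize}
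As $P$ has no chords, every edge lies within a layer or joins two
consecutive layers. We claim that
\begin{quote}
whenever the robot is in $L_j$, there are at least $j$ holes in
$L_0\cup\dots\cup L_{j-1}$.
\end{quote}
There are only $k$ holes, so the claim keeps the robot out of $L_{k+1}$,
which contains $t$.

The claim is trivial when the robot is in $L_0$, as it is at the start.
Suppose that the claim holds before a move after which the robot is in
$L_j$, with $j\ge1$. If the robot came from $L_{j-1}$, it left a hole
there, in addition to at least $j-1$ holes in earlier layers. If it came
from $L_{j+1}$, there were at least $j+1$ holes in $L_0\cup\dots\cup L_j$,
and only one of them was in the singleton $L_j$. If it was already in
$L_j$, then $j\le k$ and it occupies the only vertex of $L_j$, so no
obstacle can enter $L_0\cup\dots\cup L_{j-1}$. In each case the claim
still holds.
\end{proof}

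\begin{thm}\label{thm:strong-time}
Feasibility on strongly connected digraphs can be decided in time
$O(n+m)$, and in particular in time $O(nm)$.
\end{thm}

\begin{proof}
Algorithm~2 does not carry out any moves. A breadth-first search gives
$T$, and counting the holes below each child of $s$ gives $c$ and $p$.
One walk down the tree and one walk up give $s'$ and $P$. A search of
$G-V(P)$ gives the pieces, and a scan of the edges gives their indices.
Put
\[
M(b)=\max\{\hi(C) : \lo(C)<b\},\qquad\text{with }\max\emptyset=0 .
\]
After the pieces are grouped by the value of $\lo$, all the $M(b)$ are
obtained as running maxima in time $O(n)$. Condition $(*)$ says that
$M(b)>b-k+1$ for $k\le b\le r-1$.
\end{proof}

A strongly connected digraph is called \emph{strongly biconnected} if its
underlying graph has no cut vertex.

\begin{cor}[\cite{WG09}]\label{cor:biconnected}
An instance on a strongly biconnected digraph is feasible iff $k\ge1$.
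\end{cor}

\begin{proof}
Let $k\ge1$. If $(*)$ failed for $a$ and $b$, the layers in the proof of
Theorem~\ref{thm:criterion} would show that $v_a$ separates $v_0$ from
$v_r$ in $G$.
\end{proof}

\section{Conclusion}

We have reproved the two feasibility theorems of Wu and Grumbach for one
robot, with time $O(nm)$ on acyclic digraphs and $O(n+m)$ on strongly
connected digraphs. In the strongly connected case, once the robot has
retreated, the answer depends only on the number of holes, the length of
one shortest path, and the first and last point at which each piece is
attached to that path.

That argument relies on the reversibility of moves and on the obstacles
being interchangeable. It therefore does not cover general digraphs or
several robots with separate destinations, and it makes no attempt to
minimize the number of moves.

\end{document}
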